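# A Sampled Accelerated BA Algorithm for Rate-Distortion and Distortion-Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a source with $M$ letters and $N$ reproduction letters, the constrained Blahut-Arimoto algorithm of Chen et al. has error $O(\log N/n)$ after $n$ iterations. It reaches accuracy $\varepsilon$ in $\tilde O(MN/\varepsilon)$ operations. We give a randomized algorithm that computes the rate-distortion (RD) function at a prescribed distortion, or the distortion-rate (DR) function at a prescribed rate, in
$$\tilde O\Big(MN+\sqrt{MN(M+N)/\varepsilon}\,\Big)$$
expected operations. Here $\varepsilon$ is the error in rate, and the bound is uniform over source distributions, distortion measures and targets. The cost is nearly linear in the input size whenever $\varepsilon\ge1/\min\{M,N\}$. The core of the method is an accelerated iteration that samples single matrix entries. After a polylogarithmic initial phase its expected error is $O\big(\log N/(\min\{M,N\}\,n^2)\big)$, at an amortized cost of $\tilde O(MN)$ per iteration. We also show that, for $M=N$, a polynomially faster solver for this core problem would beat the conjugate gradient bound for general dense linear systems.

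## 1 Introduction

Rate-distortion theory [1, 2] determines how far a source can be compressed when a given loss of fidelity is tolerated. For a source $X$, a reproduction $Y$ and a distortion measure $d$, the limit is described by either of the functions
$$R(D)=\min_{P_{Y|X}:\ \mathbb E d(X,Y)\le D}I(X;Y),\qquad D(R)=\min_{P_{Y|X}:\ I(X;Y)\le R}\mathbb E\,d(X,Y).$$
Closed forms are rare, so both usually have to be computed. We consider alphabets of sizes $M,N\ge2$ and write $K=\min\{M,N\}$. Logarithms are natural, and $\tilde O$ hides powers of $\log(MN/\varepsilon)$.

The classical method is the Blahut-Arimoto (BA) algorithm [3, 4], which minimizes $I(X;Y)+\lambda\,\mathbb E d(X,Y)$ for a fixed slope $\lambda$. Chen et al. [5] update $\lambda$ within each iteration. Their constrained BA (CBA) algorithm converges to $R(D)$ or $D(R)$ at rate $O(1/n)$, with an operation count of
$$O\Big(\frac{MN\log N}{\varepsilon}\,(1+\log|\log\varepsilon|)\Big).$$
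Hayashi [6] obtained a related algorithm for $R(D)$. The general guarantees for the later Bregman methods [7, 8] are also of order $1/n$.

At a fixed slope, the problem is to minimize a logarithmic loss over the simplex, as in the log-optimal portfolio problem [9]. The recent analysis of multiplicative methods by Chu and Li [10] gives error $\log N/n$ for it. Tsai, Cheng and Li [11] obtain cost $\tilde O(N^2/\varepsilon^2)$ by a stochastic method, and they ask for accelerated or variance-reduced methods. The difficulty is that the loss is neither Lipschitz nor smooth. Smoothness relative to entropy, which underlies the analysis of BA, does not by itself permit acceleration [12]. Interior-point methods for separable convex losses [13, 14] depend only logarithmically on $\varepsilon$, but for square inputs their bounds are at least the cost of matrix multiplication.

In this paper we compute both functions in
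$$\tilde O\Big(MN\Big(1+\frac1{\sqrt{K\varepsilon}}\Big)\Big)\tag{1.1}$$
expected operations. Acceleration alone would suggest a cost of $MN/\sqrt\varepsilon$, and variance reduction alone a cost of $MN+(M+N)/\varepsilon$. Up to logarithms, (1.1) never exceeds either of these. It is smaller than both by a power of $K$ when $\varepsilon=K^{-c}$ with $c>1$. For $M=N$ and $\varepsilon=1/N$, the cost falls from $\tilde O(N^3)$ for CBA to $\tilde O(N^2)$.

The closest work in technique is that of Carmon, Jin, Sidford and Tian [15, 16]. They combine sampling with variance reduction [17] for matrix games and for least squares with a nonnegative matrix. For a matrix with $S$ nonzero entries, they save a factor $\sqrt{S/(M+N)}$ over exact gradient methods. Their bounds involve norms of the matrix, and the logarithmic loss has no corresponding smoothness constant.

We borrow several further ideas:

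- The underlying flow is accelerated mirror descent [18], organized in outer steps in the spirit of contracting proximal methods [19].
- Exact simulation of a flow with Poisson jumps comes from continuized acceleration [20].
- The multiplicative jumps follow the Prod rule [21].
- Discarding a row once it is sufficiently covered is familiar from packing and covering algorithms [22].

The new ingredients are two estimates. One is a potential inequality that absorbs the sampling noise with no assumption on the size of the entries. The other is a telescoping bound on the number of samples over the whole run.

Section 2 describes the algorithm, and Section 3 proves its convergence rate and complexity. Section 4 discusses the bound, and Section 5 concludes.

## 2 Sampled Accelerated BA Algorithm

Let $p_i>0$ be the source probabilities and $d_{ij}\in[0,\infty)$ the distortions. For a channel $w=(w_{ij})$, let $I(w)$ be its mutual information and $d(w)=\sum_{i,j}p_iw_{ij}d_{ij}$ its distortion. Put
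$$D_{\min}=\sum_ip_i\min_jd_{ij},\qquad D_{\max}=\min_j\sum_ip_id_{ij}.$$
Subtracting the minimum of each row shifts every $d(w)$ by $D_{\min}$. In the algorithms and proofs we therefore assume $\min_jd_{ij}=0$ for all $i$.

As in [5], we count operations on real numbers, including $\exp$ and $\log$. Drawing a uniform random number is also one operation.

For $\lambda\in[0,\infty]$ let $A^\lambda_{ij}=e^{-\lambda d_{ij}}$, with the convention $\infty\cdot0=0$. Define
$$f_\lambda(r)=-\sum_ip_i\log(A^\lambda r)_i,\qquad \Phi(\lambda)=\min_r f_\lambda(r),$$
where $r$ ranges over probability vectors. We recall two standard facts [3]. First, every $r>0$ gives a channel
$$w_{ij}=\frac{A^\lambda_{ij}r_j}{(A^\lambda r)_i}\qquad\text{with}\qquad I(w)+\lambda d(w)\le f_\lambda(r),\tag{2.1}$$
because $I(w)\le\sum_{i,j}p_iw_{ij}\log(w_{ij}/r_j)$. Second, Gibbs' inequality gives $I(w)+\lambda d(w)\ge f_\lambda(r)$ for any channel $w$ with output distribution $r$. Hence
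$$\Phi(\lambda)=\min_w\{I(w)+\lambda d(w)\},\qquad 0\le\lambda<\infty.\tag{2.2}$$

### 2.1 The algorithm for a fixed slope

Let $A$ be any nonnegative $M\times N$ matrix without a zero row. We minimize $f(r)=-\sum_ip_i\log(Ar)_i$ over the simplex, and we fix a minimizer $r^*$. Let $S\in[M+N,MN]$ be an upper bound on the number of nonzero entries of $A$, and put
$$\eta=\frac S{M+N}\in[1,K],\qquad c_j(x,T)=T\sum_i\frac{p_iA_{ij}}{(Ax)_i}.$$

A BA step multiplies $r_j$ by $c_j(r,1)$. Its accelerated counterpart is the flow
$$\frac{dx}{dT}=z,\qquad \frac{d\log z_j}{dT}=c_j(x,T)-1.$$
We follow a damped version of this flow, reading the whole matrix only occasionally and sampling entries in between.

The state consists of a time $T\ge1$ and three positive vectors $x,y,z\in\mathbb R^N$. The vector $y$ is the reference point for variance reduction. One iteration has three steps.

**(i) Balance.** For $j=1,\dots,N$ in turn, double $x_j$ as long as $c_j(x,T)>2$. Then set
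$$B_{ij}=\frac{TA_{ij}}{(Ax)_i},\qquad L=1+\log(NT),$$
$$\tau=\min\Big\{\sqrt{\eta T},\ \frac T{2^{13}L}\Big\},\qquad \theta=\frac\tau T,\qquad h=\frac1{576(1+\tau)}.\tag{2.3}$$

**(ii) Sample.** For $0\le t\le\tau$, run the following process, with $\zeta(t)\in\mathbb R^N$ and $u(t),b(t)\in\mathbb R^M$. Initially
$$\zeta=z,\qquad u=0,\qquad b_i=\theta\big(1+(By)_i\big).$$
Row $i$ is *retired* at the first time $\sigma_i$ at which $|u_i|\ge1/32$, with $\sigma_i=\infty$ if this never happens. From then on $u_i$ and $b_i$ stay constant. Let $J=J(t)$ be the set of rows not yet retired. Between jumps, $b$ is constant and
$$\frac{du_i}{dt}=\frac{(By)_i-1}T\quad(i\in J),\qquad \frac{d\log\zeta_j}{dt}=\sum_{i\in J}p_iB_{ij}-1.\tag{2.4}$$
Each pair $(i,j)$ with $i\in J$ produces two kinds of jumps.

- A *row jump* occurs at rate $B_{ij}(\zeta_j+y_j)/(hT)$. It sets
$$u_i\leftarrow u_i+h\,\frac{\zeta_j-y_j}{\zeta_j+y_j},\qquad b_i\leftarrow b_i+h.$$
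- A *column jump* occurs at rate $384\,p_iB_{ij}b_i$. It sets
$$\zeta_j\leftarrow\zeta_j\Big(1-\frac{u_i}{48b_i}\Big).$$

**(iii) Average.** Replace the state by
$$x^+=x+\frac13\int_0^\tau\Big(2-\frac t\tau\Big)\zeta(t)\,dt,\qquad y^+=\frac1\tau\int_0^\tau\zeta(t)\,dt,\qquad T^+=T+\frac\tau2,$$
$$\log z_j^+=\frac13\Big(\log z_j+\frac1\tau\int_0^\tau\log\zeta_j(t)\,dt+\log\zeta_j(\tau)\Big).$$

> **Algorithm 1 (fixed slope).**
> 1. Set $T=1$ and $x=y=z=(1/N,\dots,1/N)$.
> 2. Perform steps (i)–(iii) $n$ times.
> 3. Return $r^{(n)}=x/\|x\|_1$.

The variable $u_i$ estimates the relative change of $(Ax)_i/T$ during the iteration. The variable $b_i$ bounds $|u_i|$ and determines how often row $i$ acts on the columns. By construction,
$$|u_i|\le b_i,\qquad b_i\ge\theta,\qquad |u_i|\le\tfrac1{32}+h\le\tfrac1{16}.\tag{2.5}$$
In particular, $\zeta$ stays positive.

### 2.2 Exact implementation

Step (ii) needs no time discretization. Between the events that affect them, $u_i$ and $\log\zeta_j$ are affine in $t$. We store each with its slope and the time of its last update. The integrals in step (iii) are accumulated piece by piece in closed form.

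The row jumps involving column $j$ have total rate $(\zeta_j(t)+y_j)\sum_{i\in J}B_{ij}/(hT)$. We represent this by two Poisson clocks, one with a constant rate and one with a rate exponential in $t$. The next ring of either clock is drawn in $O(1)$ operations by inverting its integrated rate. At a ring, a binary tree of partial sums selects $i\in J$ with probability proportional to $B_{ij}$.

The column jumps involving row $i$ have the piecewise constant total rate $384p_ib_i\sum_jB_{ij}$. They use one clock, and $j$ is selected with probability proportional to $B_{ij}$. Each row also has a deterministic alarm at the time when (2.4) would retire it.

All clocks and alarms are kept in a heap. They are reset when their parameters change, which is legitimate because Poisson processes have independent increments. A jump affects $O(1)$ of them. Retiring a row affects one slope, one tree and two clocks for each of its nonzero entries. Steps (ii) and (iii) therefore cost
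$$O\big((S+\text{number of jumps})\log(M+N)\big).\tag{2.6}$$

### 2.3 The algorithm for the RD and DR functions

Let $\varepsilon\in(0,1]$, and put $\varepsilon'=\varepsilon/3$ and $\xi=\varepsilon'/N$. To *solve at slope $\lambda$*, we run Algorithm 1 on $A^\lambda$ several times independently, with $S=MN$. We keep the output with the least value of $f_\lambda$ and return its channel (2.1). The number and length of the runs are fixed in Section 3.3.

For each $d_{ij}>0$, call the interval $[\xi/d_{ij},\ \log(1/\xi)/d_{ij}]$ a *window*. Outside its window, an entry of $A^\lambda$ is within $\xi$ of $0$ or $1$. Call a channel *coarse* if $d(w)>D$ in the RD problem, or if $I(w)\le R$ in the DR problem.

> **Algorithm 2 (target distortion $D$ or target rate $R$).**
> 1. Set $\lambda_1=0$, and let $w^1$ be a constant channel of distortion $D_{\max}$. If it is not coarse, return it.
> 2. Set $\lambda_2=\infty$, and obtain $w^2$ by solving at this slope. If it is coarse, return it.
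> 3. Sort the distinct window endpoints together with $0$ and $\infty$. While some of them lie strictly between $\lambda_1$ and $\lambda_2$, solve at a median one. The new slope and channel replace $(\lambda_1,w^1)$ if the channel is coarse, and $(\lambda_2,w^2)$ otherwise.
> 4. If $[\lambda_1,\lambda_2]$ lies in a window, continue in the same way with the slope $\sqrt{\lambda_1\lambda_2}$ until $\lambda_2/\lambda_1\le1+\varepsilon'/\log N$.
> 5. Return $w=\alpha w^1+(1-\alpha)w^2$. Choose $\alpha\in[0,1]$ so that $\alpha d(w^1)+(1-\alpha)d(w^2)=D$ in the RD problem, or $\alpha I(w^1)+(1-\alpha)I(w^2)=R$ in the DR problem.

In steps 3–5 the channel $w^1$ is coarse and $w^2$ is not, so $\alpha$ exists. The final mixture handles linear segments of the RD curve. The windows make the number of slopes independent of the magnitudes of the data.

## 3 Convergence Analysis

We prove three theorems. All implied constants are absolute.

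**Theorem 3.1.** *There is a constant $C$ such that, for all $n\ge C\log^2N$, Algorithm 1 satisfies*
$$\mathbb Ef(r^{(n)})-f(r^*)\le\frac{200\,(M+N)\log N}{S\,n^2}.$$
*For $S=MN$ the right side is at most $400\log N/(Kn^2)$. The first $n$ iterations take $O(nS\log(M+N)\log(Nn))$ expected operations.*

In the next two theorems, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\ell=\log(MN/\varepsilon)$.

**Theorem 3.2.** *For every $D\ge D_{\min}$, Algorithm 2 returns a channel $w$ with $d(w)\le D$. With probability at least $1-\delta$,*
$$I(w)\le R(D)+\varepsilon.$$
*The expected number of operations is*
$$O\Big(\Big(MN+\sqrt{\frac{MN(M+N)}\varepsilon}\,\Big)\,\ell^5\log\frac\ell\delta\Big).\tag{3.1}$$

**Theorem 3.3.** *For every $R\ge\varepsilon$, Algorithm 2 returns a channel $w$ with $I(w)\le R$. With probability at least $1-\delta$,*
$$d(w)\le D(R-\varepsilon)\le D(R)+\frac{D_{\max}-D_{\min}}R\,\varepsilon.$$
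*The expected number of operations is again (3.1).*

**Remark 3.4.** The factor $(D_{\max}-D_{\min})/R$ converts rate into distortion. The DR estimate in [5] has the corresponding factor $\sum_ip_i\max_jd_{ij}/R$, which is at least as large. The operation counts in [5] also use instance-dependent bounds on the multipliers and the local convergence of Newton's method. Neither enters (3.1).

### 3.1 Convergence rate for a fixed slope

For nonnegative vectors, write
$$D_{KL}(r\|z)=\sum_j\Big(r_j\log\frac{r_j}{z_j}-r_j+z_j\Big),\qquad H(y,z)=\sum_j\big(\sqrt{y_j}-\sqrt{z_j}\big)^2.$$
Define
$$P(x,T)=\|x\|_1-T+T\sum_ip_i\log\frac{T(Ar^*)_i}{(Ax)_i}.$$
This function is jointly convex in $(x,T)$. With $\mu=\|x\|_1/T$, it can be written as
$$P(x,T)=T\big(f(x/\|x\|_1)-f(r^*)\big)+T(\mu-1-\log\mu),\tag{3.2}$$
and both terms are nonnegative. Our potential is
$$\Psi=P(x,T)+D_{KL}(r^*\|z)+\tfrac16H(y,z).$$
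Initially each of the first two terms is at most $\log N$ and the third is zero, so $\Psi\le2\log N$. We show that $\Psi$ does not increase in expectation, beginning with step (i).

**Lemma 3.5.** *Step (i) terminates and does not increase $\Psi$. After it, with $s_i=(Br^*)_i$,*
$$\sum_ip_iB_{ij}\le2\quad\text{for all }j,\qquad 0<s_i\le NT\quad\text{for all }i.\tag{3.3}$$

*Proof.* Since $x_jc_j\le T$, a coordinate is doubled only when $x_j<T/2$, so the step terminates. During one doubling each $(Ax)_i$ at most doubles. Thus $c_j$ stays above $1$, and $\partial P/\partial x_j=1-c_j$ stays negative.

Increasing other coordinates cannot increase $c_j$, which gives the first bound in (3.3). The vector $x$ never decreases, so $x_j\ge1/N$ and $Ar^*\le NAx$. Finally, $s_i>0$ because $f(r^*)$ is finite. ∎

In the next three lemmas we condition on the state after step (i). The *drift* of a function of the process is its derivative along (2.4), plus the sum over all possible jumps of rate times increment. By Dynkin's formula for piecewise deterministic processes [23], the function minus the integral of its drift is a local martingale. A retirement does not itself change $u$ or $\zeta$.

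For $i\in J$, the drift of $u_i$ is $((B\zeta)_i-1)/T$. Accordingly, define
$$v_i(t)=\frac1T\int_0^t\big((B\zeta)_i-1\big),\qquad m_i(t)=u_i(t)-v_i(t\wedge\sigma_i),\qquad G_i(t)=\frac1T\int_0^{t\wedge\sigma_i}(B\zeta)_i .$$

**Lemma 3.6.** *The expected number of jumps is finite, and $\mathbb E\zeta_j(t)\le e^{2t}z_j$. Each $m_i$ is a square-integrable martingale of mean zero, and for $t\le\tau$,*
$$T\sum_ip_i\,\mathbb Em_i(t)^2\le4h\,\mathbb E\int_0^\tau H(\zeta,y).\tag{3.4}$$

*Proof.* Let $\rho_l$ be the minimum of $\tau$ and the time of the $l$-th jump. Up to $\rho_l$, all variables and rates are bounded and $\zeta$ is bounded away from zero. Dynkin's formula therefore gives true martingales up to $\rho_l$.

From $\mathbb Em_i(\rho_l)=0$ and (2.5) we get $\mathbb EG_i(\rho_l)\le1/16+\theta$. The expected number of row jumps of row $i$ up to $\rho_l$ is at most $(\mathbb EG_i(\rho_l)+\theta(By)_i)/h$, which is bounded uniformly in $l$. The same then holds for $\mathbb Eb_i(\rho_l)$, and hence for the expected number of column jumps. Letting $l\to\infty$ proves the first assertion. In particular, almost surely $\rho_l=\tau$ for all large $l$.

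The drift of $\zeta_j$ is
$$\zeta_j\Big(\sum_{i\in J}p_iB_{ij}(1-8u_i)-1\Big)\le2\zeta_j.$$
So $e^{-2t}\zeta_j(t)$ is a nonnegative local supermartingale, which gives the second assertion.

The process $m_i$ is a compensated sum of jumps of size at most $h$, whose expected number is finite. It is therefore a square-integrable martingale. While $i\in J$, its predictable quadratic variation grows at the rate
$$\nu_i=\frac hT\sum_jB_{ij}\frac{(\zeta_j-y_j)^2}{\zeta_j+y_j}.$$
Each fraction in the sum is at most $2(\sqrt{\zeta_j}-\sqrt{y_j})^2$. By (3.3),
$$T\sum_{i\in J}p_i\nu_i\le4hH(\zeta,y),\tag{3.5}$$
and (3.4) follows. ∎

Next we study a model of the potential, in which the logarithm is replaced by a quadratic in the estimates $u_i$. Put $U(t)=\sum_ip_iu_i(t)^2$ and
$$V(t)=D_{KL}(r^*\|\zeta(t))+\int_0^t(\|\zeta\|_1-1)+t\sum_ip_i\log s_i+T\sum_ip_i\big(4u_i(t)^2-u_i(t)\big).$$

**Lemma 3.7.** *For $t\le\tau$,*
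$$\mathbb EV(t)\le D_{KL}(r^*\|z)+\mathbb E\int_0^\tau\Big(\frac U{3\theta}+16hH(\zeta,y)\Big).$$

*Proof.* We use the elementary inequality
$$-\log(1-a)\le a+a^2\qquad(a\le1/2).\tag{3.6}$$
With $a=u_i/(48b_i)$, it shows that a column jump increases $D_{KL}(r^*\|\zeta)$ by at most $(r_j^*-\zeta_j)a+r_j^*a^2$. Summing against the rates and adding the contribution of (2.4), we find that the drift of $D_{KL}(r^*\|\zeta)$ is at most
$$\sum_{i\in J}p_i\Big[(1-8u_i)\big((B\zeta)_i-s_i\big)+\frac{s_iu_i^2}{6b_i}\Big]-(\|\zeta\|_1-1).$$
The drift of the last term of $V$ equals
$$\sum_{i\in J}p_i\Big[(8u_i-1)\big((B\zeta)_i-1\big)+4T\nu_i\Big].$$
The terms containing $B\zeta$ cancel. Put $e_i=8u_i+u_i^2/(6b_i)$. By (3.5), the drift of $V$ is at most
$$\sum_{i\in J}p_i\big[1-8u_i-(1-e_i)s_i+\log s_i\big]+\sum_{i\notin J}p_i\log s_i+16hH(\zeta,y).$$

For $i\in J$, (2.5) gives $|e_i|\le9|u_i|<1/2$. Since $\log((1-e_i)s_i)\le(1-e_i)s_i-1$, the bracket is at most
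$$-8u_i-\log(1-e_i)\le\frac{u_i^2}{6b_i}+e_i^2\le\Big(\frac1{6\theta}+81\Big)u_i^2 .$$
This estimate holds however large $s_i$ is.

For $i\notin J$ we have $|u_i|\ge1/32$, so $\log s_i\le L\le1024Lu_i^2$. By (2.3), $81\le1024L\le1/(8\theta)$. The drift of $V$ is therefore at most $U/(3\theta)+16hH(\zeta,y)$.

Apply Dynkin's formula up to $t\wedge\rho_l$. On $[0,\tau]$ the process $V$ is bounded below by a constant, so Fatou's lemma completes the proof. ∎

We now compare the model with the true potential.

**Lemma 3.8.** *Steps (ii) and (iii) satisfy $\mathbb E\Psi^+\le\Psi$.*

*Proof.* Let $x(t)=x+\int_0^t\zeta$ and
$$W(t)=P(x(t),T+t)+D_{KL}(r^*\|\zeta(t)).$$
Since $(Ax(t))_i=(Ax)_i\,(T+t+Tv_i(t))/T$, we have
$$P(x(t),T+t)=P(x,T)+\int_0^t(\|\zeta\|_1-1)+t\sum_ip_i\log s_i+\sum_ip_i\,g(v_i(t)),\tag{3.7}$$
where $g(v)=-(T+t)\log\big(1+Tv/(T+t)\big)$.

*Bounding $g$.* We have $v_i(t)\ge-\theta\ge-1/2$. We claim that
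$$g(v_i(t))\le T(a^2-a)\qquad\text{for every }a\le v_i(t).$$
For $a\ge-1/2$ this follows from (3.6), because $g$ is decreasing. For $a<-1/2$ the right side exceeds its value at $-1/2$.

Let $\chi_i$ be the indicator that row $i$ is retired by time $t$. Since $B\zeta\ge0$, we have $v_i(t)\ge v_i(t\wedge\sigma_i)-\theta\chi_i$. So we may take $a=u_i-m_i-\theta\chi_i$. For this choice,
$$a^2-a\le2u_i^2+4m_i^2-u_i+m_i+(4\theta^2+\theta)\chi_i\le3u_i^2-u_i+m_i+4m_i^2,$$
because $\chi_i\le1024u_i^2$ and $\theta\le2^{-13}$. Substitution in (3.7) gives
$$W(t)\le P(x,T)+V(t)-TU(t)+T\sum_ip_i\big(m_i(t)+4m_i(t)^2\big).$$
By Lemmas 3.6 and 3.7,
$$\mathbb EW(t)\le W(0)-T\,\mathbb EU(t)+\frac1{3\theta}\,\mathbb E\int_0^\tau U+32h\,\mathbb E\int_0^\tau H(\zeta,y).\tag{3.8}$$

*Averaging in time.* Write $\langle\cdot\rangle$ for the uniform average over $[0,\tau]$. Let $\pi$ be the probability measure that puts mass $1/3$ at $0$, mass $1/3$ at $\tau$, and mass $1/3$ uniformly on $[0,\tau]$. Then
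$$T\int U\,d\pi\ge\frac1{3\theta}\int_0^\tau U,\qquad 32h\tau\le\frac1{18}.$$
Integrating (3.8) against $\pi$ therefore yields
$$\mathbb E\int W\,d\pi\le W(0)+\tfrac1{18}\,\mathbb E\langle H(\zeta,y)\rangle.\tag{3.9}$$
The last expectation is finite by Lemma 3.6.

*Absorbing the noise.* Step (iii) says that
$$(x^+,T^+)=\int(x(t),T+t)\,d\pi,\qquad \log z^+=\int\log\zeta\,d\pi,\qquad y^+=\langle\zeta\rangle.$$
By convexity,
$$P(x^+,T^+)\le\int P(x(t),T+t)\,d\pi,\qquad H(y^+,z^+)\le\langle H(\zeta,z^+)\rangle.$$
Jensen's inequality gives $\int\sqrt{\zeta_j}\,d\pi\ge\sqrt{z_j^+}$. Hence
$$\begin{aligned}\int D_{KL}(r^*\|\zeta)\,d\pi-D_{KL}(r^*\|z^+)&=\sum_j\Big(\int\zeta_j\,d\pi-z_j^+\Big)\\&\ge\int H(\zeta,z^+)\,d\pi\ \ge\ \tfrac13\big(H(z,z^+)+\langle H(\zeta,z^+)\rangle\big).\end{aligned}$$
Together these estimates give
$$\Psi^+\le\int W\,d\pi-\tfrac16\big(H(z,z^+)+\langle H(\zeta,z^+)\rangle\big).$$
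Since $\sqrt H$ is a metric, $H(\zeta,y)\le3\big(H(\zeta,z^+)+H(z^+,z)+H(z,y)\big)$. Therefore
$$\Psi^+\le\int W\,d\pi-\tfrac1{18}\langle H(\zeta,y)\rangle+\tfrac16H(y,z).$$
Taking expectations and using (3.9), we obtain $\mathbb E\Psi^+\le W(0)+\frac16H(y,z)=\Psi$. ∎

*Proof of the error bound in Theorem 3.1.* Index the iterations by $k=0,1,\dots$. The numbers $T_k,\tau_k,\theta_k,h_k$ are deterministic. Lemmas 3.5 and 3.8, together with (3.2), give
$$\mathbb Ef(r^{(n)})-f(r^*)\le\frac{2\log N}{T_n}.$$

Call iteration $k$ *short* if $\tau_k<\sqrt{\eta T_k}$. In a short iteration,
$$\sqrt{T_k}<2^{13}\sqrt\eta\,\big(1+\log(NT_k)\big)\le2^{15}\sqrt N\,(NT_k)^{1/4},$$
so $T_k<2^{60}N^3$. Such an iteration multiplies $T$ by $1+2^{-14}/L$, with $L=O(\log N)$. There are thus only $O(\log^2N)$ short iterations.

Every other iteration increases $\sqrt T$ by
$$\frac{\tau_k}{2(\sqrt{T_{k+1}}+\sqrt{T_k})}\ge\frac{\sqrt\eta}5.$$
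For $n\ge C\log^2N$, at least half of the first $n$ iterations are of this kind. Then $T_n\ge\eta n^2/100$, which proves the bound. For $S=MN$ we have $\eta\ge K/2$. ∎

### 3.2 Complexity for a fixed slope

No iteration increases $\sqrt T$ by more than $\sqrt\eta/4$. Hence
$$T_n\le\eta(1+n/4)^2,\qquad \tau_n\le\eta(1+n/4),\qquad \Lambda:=1+\log(NT_n)=O(\log(Nn)).\tag{3.10}$$
By (2.3), $\tau_k$ is nondecreasing and $\theta_k$ is nonincreasing. In particular, $\tau_{k+1}/\tau_k\le T_{k+1}/T_k\le2$.

A single iteration may make many jumps. The next lemma charges them to the growth of $Ax$, which is limited over the whole run.

**Lemma 3.9.** *The expected number of jumps in the first $n$ iterations is $O\big((M+N)(1+\tau_n)\Lambda\big)$.*

*Proof.* Let a superscript $k$ denote values after step (i) of iteration $k$, for $0\le k\le n$. Put
$$Q^k=Ax^k,\qquad \gamma_i^k=1-\frac{Q_i^k}{Q_i^{k+1}},\qquad a_i^k=\theta_k(B^ky^k)_i=\frac{\tau_k(Ay^k)_i}{Q_i^k}.$$

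*One iteration.* Let $\mathbb E_k$ and $\mathbb P_k$ be conditional on the state after step (i) of iteration $k$. Let $\rho$ be the first time at which $G_i$ reaches $1$, or $\tau$ if it never does. Then $G_i(\rho)=\min\{1,G_i(\tau)\}$.

We have $G_i(t)=u_i(t)-m_i(t)+(t\wedge\sigma_i)/T$. Optional stopping and (2.5) give
$$\mathbb E_k[G_i(\tau)-G_i(\rho)]\le\big(\tfrac18+\theta\big)\,\mathbb P_k(\rho<\tau)\le\mathbb E_kG_i(\rho).$$
By step (iii),
$$x^{k+1}\ge x^k+\tfrac13\int_0^{\tau_k}\zeta=x^k+\tfrac13\tau_ky^{k+1}.\tag{3.11}$$
It follows that $Q_i^{k+1}/Q_i^k\ge1+G_i(\tau)/3$, and so $\gamma_i^k\ge G_i(\rho)/4$. Thus $\mathbb E_kG_i(\tau)\le8\,\mathbb E_k\gamma_i^k$.

Let $n_i^k$ be the number of row jumps of row $i$ in iteration $k$. Integrating their rate gives
$$h_k\,\mathbb E_kn_i^k\le a_i^k+8\,\mathbb E_k\gamma_i^k,\qquad \mathbb E_kb_i(\tau)\le\theta_k+2a_i^k+8\,\mathbb E_k\gamma_i^k.\tag{3.12}$$
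The initialization and (3.11) also give
$$a_i^0\le\tau_0\le1,\qquad a_i^{k+1}\le3\,\frac{\tau_{k+1}}{\tau_k}\,\gamma_i^k\le6\gamma_i^k.\tag{3.13}$$

*Row jumps.* We have
$$\sum_{k<n}\gamma_i^k\le\log\frac{Q_i^n}{Q_i^0}\le\log(N\|x^n\|_1).$$
From (3.2), the inequality $\log\mu\le\mu/2$, and $\mathbb E\Psi\le2\log N$, we get $\mathbb E\|x^n\|_1\le4\log N+2T_n$. Jensen's inequality then gives $\mathbb E\sum_{k<n}\gamma_i^k=O(\Lambda)$. By (3.12) and (3.13), each row has $O((1+\tau_n)\Lambda)$ row jumps in expectation.

*Column jumps.* Since $b_i$ is nondecreasing within an iteration, the expected number of column jumps of column $j$ is at most
$$384\,\tau_n\,\mathbb E\sum_{k<n}\sum_ip_iB_{ij}^k\big(\theta_k+2a_i^k+8\gamma_i^k\big).\tag{3.14}$$
Write $c_j^k=\sum_ip_iB_{ij}^k\in[0,2]$. The terms with $\gamma$ telescope:
$$\sum_ip_iB_{ij}^k\gamma_i^k=c_j^k-\frac{T_k}{T_{k+1}}c_j^{k+1}\le c_j^k-c_j^{k+1}+\theta_k.$$
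The terms with $a_i^{k+1}$ reduce to these, by (3.13) and $B_{ij}^{k+1}\le2B_{ij}^k$. The terms with $a_i^0$ contribute $O(1)$. Finally,
$$\sum_{k<n}\theta_k\le4\sum_{k<n}\log\frac{T_{k+1}}{T_k}=4\log T_n.$$
Hence (3.14) is $O(\tau_n\Lambda)$. Summing over the rows and the columns proves the lemma. ∎

*Proof of the cost bound in Theorem 3.1.* By Lemma 3.9 and (3.10), the expected number of jumps is $O((M+N)\eta n\Lambda)=O(nS\Lambda)$. By (2.6), steps (ii) and (iii) cost $O(nS\Lambda\log(M+N))$ in total.

In step (i) we maintain $Ax$, so testing or doubling $x_j$ costs one scan of column $j$. The coordinate $x_j$ starts at $1/N$, never decreases, and is doubled only when it is below $T_n/2$. It is therefore doubled $O(\Lambda)$ times in the whole run. So step (i) costs $O(S(n+\Lambda))$ in total. ∎

### 3.3 Analysis for the RD and DR functions

The function $\Phi$ is nondecreasing on $[0,\infty]$, with $\Phi(0)=0$. By (2.2) it is concave on $[0,\infty)$. Every row of $A^\lambda$ contains an entry $1$, so the uniform vector shows that $\Phi\le\log N$.

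**Lemma 3.10.** *Algorithm 2 solves at $O(\ell)$ slopes. If it reaches step 5, then $\lambda_1<\infty$ and $\Phi(\lambda_2)\le\Phi(\lambda_1)+\varepsilon'$.*

*Proof.* Step 3 is a binary search in a list of at most $2MN+2$ numbers. Step 4 starts with $\lambda_2/\lambda_1\le\xi^{-1}\log(1/\xi)$ and halves $\log(\lambda_2/\lambda_1)$ in each round. Both take $O(\ell)$ rounds, and $\lambda_1<\lambda_2$ throughout.

Suppose that $[\lambda_1,\lambda_2]$ lies in a window after step 3. Then, after step 4, concavity gives
$$\Phi(\lambda_2)\le\frac{\lambda_2}{\lambda_1}\Phi(\lambda_1)\le\Phi(\lambda_1)+\varepsilon'.$$

Otherwise the interval $(\lambda_1,\lambda_2)$ meets no window, since it contains no window endpoint. Every $d_{ij}>0$ then satisfies $\lambda_2d_{ij}\le\xi$ or $\lambda_1d_{ij}\ge\log(1/\xi)$. In both cases $A^{\lambda_2}_{ij}\ge A^{\lambda_1}_{ij}-\xi$, and this also holds when $d_{ij}=0$.

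Let $r$ minimize $f_{\lambda_1}$, and put $r_j'=(r_j+\xi)/(1+N\xi)$. Because each row of $A^{\lambda_2}$ contains an entry $1$,
$$(1+N\xi)(A^{\lambda_2}r')_i\ge(A^{\lambda_2}r)_i+\xi\ge(A^{\lambda_1}r)_i.$$
Hence $\Phi(\lambda_2)\le\Phi(\lambda_1)+\log(1+N\xi)\le\Phi(\lambda_1)+\varepsilon'$. ∎

*Proof of Theorem 3.2.* By Theorem 3.1, a run of Algorithm 1 with
$$n=O\Big(\log^2N+\sqrt{\frac{\log N}{K\varepsilon}}\Big)$$
iterations has expected error at most $\varepsilon'/2$. Its expected cost is $O(nMN\ell^2)$. By Markov's inequality, its error is at most $\varepsilon'$ with probability at least $1/2$.

Use $O(\log(\ell/\delta))$ fresh runs at each slope. By (2.1) and a union bound, with probability at least $1-\delta$ every channel $w$ computed at a slope $\lambda$ satisfies
$$I(w)+\lambda d(w)\le\Phi(\lambda)+\varepsilon'.\tag{3.15}$$
The constant channel also satisfies (3.15), at $\lambda=0$.

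There are $O(\ell)$ slopes, and sorting costs $O(MN\ell)$. Since $MN/\sqrt K\le\sqrt{MN(M+N)}$, the total expected cost is (3.1).

If the algorithm stops in step 1, its output is feasible and has rate zero. It cannot stop in step 2, because $d(w^2)=0\le D$. In step 5 the output always has $d(w)=D$.

On the event (3.15), Lemma 3.10 and $\lambda_1<\lambda_2$ give
$$I(w^q)+\lambda_1d(w^q)\le\Phi(\lambda_1)+2\varepsilon'\qquad(q=1,2).\tag{3.16}$$
By the convexity of $I$ and (2.2),
$$I(w)+\lambda_1D\le\Phi(\lambda_1)+2\varepsilon'\le R(D)+\lambda_1D+2\varepsilon'.$$
Thus $I(w)\le R(D)+\varepsilon$. ∎

*Proof of Theorem 3.3.* The cost and the probability of (3.15) are the same as above. The algorithm cannot stop in step 1. If it stops in step 2, its output is feasible and has distortion $D_{\min}$. In step 5, convexity always gives $I(w)\le R$.

Suppose that (3.15) holds. Average (3.16) with weights $\alpha$ and $1-\alpha$, and then use (2.2):
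$$R+\lambda_1d(w)\le\Phi(\lambda_1)+2\varepsilon'\le R-\varepsilon+\lambda_1D(R-\varepsilon)+2\varepsilon'.$$
Thus $\lambda_1\big(d(w)-D(R-\varepsilon)\big)\le-\varepsilon/3<0$, and so $d(w)<D(R-\varepsilon)$.

Finally, the DR function is convex, with $D(0)=D_{\max}$ and $D(R)\ge D_{\min}$. Therefore
$$D(R-\varepsilon)\le\Big(1-\frac\varepsilon R\Big)D(R)+\frac\varepsilon RD_{\max}\le D(R)+\frac{D_{\max}-D_{\min}}R\,\varepsilon.\qquad∎$$

## 4 Comparisons and Discussions

### 4.1 Accuracy and efficiency

Table 1 compares operation counts for $M=N$, with logarithmic factors omitted.

| Method | Problem | Operations | At $\varepsilon=1/N$ |
|---|---|---|---|
| BA and multiplicative updates [3, 9, 10] | fixed slope | $N^2/\varepsilon$ | $N^3$ |
| Stochastic dual averaging [11] | fixed slope | $N^2/\varepsilon^2$ | $N^4$ |
| em algorithm [6] | RD | $N^2/\varepsilon$ | $N^3$ |
| CBA [5] | RD, DR | $N^2/\varepsilon$ | $N^3$ |
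| This paper | fixed slope, RD, DR | $N^2+N^{3/2}/\sqrt\varepsilon$ | $N^2$ |

*Table 1. Worst-case costs for square distortion matrices.*

Interior-point methods remain preferable at extremely high accuracy. Suppose one runs in matrix multiplication time, with the exponent $9/4$ announced in [24]. Then (1.1) is still polynomially smaller for $\varepsilon\ge N^{-c}$ with any fixed $c<3/2$, and it uses no fast matrix multiplication.

These comparisons are asymptotic. The constants and logarithmic factors in our bounds are large, and we report no numerical experiments. We do not claim a practical gain over CBA on small alphabets.

### 4.2 A barrier to further improvement

The fixed-slope problem contains general dense linear systems. The following reduction is similar in spirit to the hardness result for packing programs in [25], and it uses the random rotations of [26]. Its notation is local to this subsection.

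**Proposition 4.1.** *Let $m$ be a power of two, let $Z\in\mathbb R^{m\times m}$ have singular values in $[1/\kappa,1]$, and let $b\ne0$. There is a randomized construction, taking $O(m^2\log(2m))$ operations, that with probability at least $3/4$ produces an instance with $M=N=2m$ and the following property. Any $r$ with*
$$f_1(r)-\Phi(1)\le\varepsilon:=\frac1{3072\,m\kappa^2\log^2(2m)}$$
*yields, in $O(m\log(2m))$ operations, a vector $v$ with $\|Zv-b\|_2\le\|b\|_2/2$.*

*Proof.* Let $O_1,O_2$ be orthonormal Hadamard matrices whose columns have been multiplied by independent random signs. Put
$$Z'=O_1ZO_2^{\mathsf T},\quad b'=O_1b,\quad v'=O_2Z^{-1}b,\quad \beta=\kappa\|b\|_2,\quad g^2=\frac{8\log(2m)}m.$$
Then $Z'v'=b'$. The columns of $ZO_2^{\mathsf T}$ have norm at most $1$, and $\|Z^{-1}b\|_2\le\beta$. By Hoeffding's inequality, all $|Z'_{ij}|\le g$ and all $|v_j'|\le g\beta$, except with probability at most $4m^2e^{-mg^2/2}\le1/4$. Assume that these bounds hold.

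Index the rows by $(i,a)$ and the columns by $(j,a')$, where $a,a'\in\{\pm1\}$. Define
$$A_{(i,a),(j,a')}=\frac1{2m}\Big(1+\frac{aa'Z'_{ij}}{2g}\Big),\qquad p_{(i,a)}=\frac1{2m}\Big(1+\frac{ab_i'}{2g^2m\beta}\Big),$$
and let $d=-\log A$ entrywise. The columns of $A$ sum to $1$, and its entries lie in $[1/(4m),3/(4m)]$.

The probability vector $r^*_{(j,a')}=\big(1+a'v_j'/(g\beta)\big)/(2m)$ satisfies $Ar^*=p$. So $p$ is a positive probability vector, $r^*$ is optimal, and
$$f_1(r)-\Phi(1)=D_{KL}(p\|Ar)\ge\frac{2m}3\|p-Ar\|_2^2.$$
The inequality is Taylor's formula, using that all coordinates of $p$ and $Ar$ are at most $3/(4m)$.

Put $\hat v_j=mg\beta\,(r_{(j,1)}-r_{(j,-1)})$. Then
$$\|p-Ar\|_2^2=\frac{\|Z'\hat v-b'\|_2^2}{8g^4m^4\beta^2}.$$
Hence $v=O_2^{\mathsf T}\hat v$ satisfies $\|Zv-b\|_2^2\le12g^4m^3\beta^2\varepsilon=\|b\|_2^2/4$. ∎

Repeating the reduction on the residual solves the system to high accuracy. With Algorithm 1, each halving of the residual costs $\tilde O(m^2\kappa)$, which matches the bound for conjugate gradients on the normal equations. A fixed-slope solver of cost $\tilde O(N^2+N^2(N\varepsilon)^{-1/2+c})$, for some $c\in(0,1/2)$, would reduce this to $\tilde O(m^2\kappa^{1-2c})$ for all dense systems. We know of no such algorithm. This is a conditional barrier, and we do not prove an unconditional lower bound.

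## 5 Conclusion

We have shown that the RD and DR functions of any finite source can be computed in $\tilde O\big(MN+\sqrt{MN(M+N)/\varepsilon}\big)$ expected operations, together with a channel that satisfies the constraint exactly. Compared with the CBA bound, this saves a factor of $\min\{1/\varepsilon,\sqrt{K/\varepsilon}\}$, up to logarithms. It remains open whether, for alphabets of very different sizes, the second term can be reduced to $K^{3/2}/\sqrt\varepsilon$. A version with constants small enough for numerical use would also be of interest.
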